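# QuanDA Without a Quantile Model: Optimal Rates in the Size of the Minority Class

Claude

*Autonomous unpublished manuscript*

## Abstract

QuanDA (Tang, Gu and Wang, 2025) classifies imbalanced data by fitting an $\ell_1$-penalized quantile regression to jittered labels. Its existing guarantee assumes that the conditional quantile is exactly linear. For a minority proportion $\pi$, that guarantee is typically of order $\pi^{-1}\sqrt{s\log p/n}$. We prove the rate $\sqrt{s\log(ep/s)/(n\pi)}$ for the same estimator when $p\ge n$. The result covers sub-Gaussian classes with bounded marginal densities, and it assumes neither a model for the labels nor any curvature of the risk. For Gaussian classes, we also show that the QuanDA direction, combined with a midpoint threshold, attains the minimax excess balanced error uniformly in $\pi$. Lower bounds accompany both results.

## 1 Introduction

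In studies of a rare condition, the information in a sample is limited by the number of cases. If $n$ observations are drawn and the minority class has probability $\pi$, a guarantee for a high-dimensional classifier should therefore be expressed in terms of $n\pi$. Tang, Gu and Wang (2025) proposed QuanDA for this setting. It adds uniform noise to the labels, a device used for counts by Machado and Santos Silva (2005), and fits a sparse quantile regression at a level near $1-\pi$. Their Theorem 3.1 bounds the estimation error by a multiple of $\underline f^{-1}\sqrt{s\log p/n}$, where $\underline f$ is a lower bound on a conditional density. As Section 2.1 explains, this bound typically tends to zero only if $n\pi^2\gg s\log p$, and its linear model excludes Gaussian classes.

The relevant theory falls into three groups. The first concerns sparse quantile regression (Belloni and Chernozhukov, 2011; Wang and He, 2024). Its extension to levels $\tau\to1$ by Tang, Wang and Li (2024) assumes linear quantiles and requires $1-\tau>\sqrt{s\log p/n}$, which is the same barrier.

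The second group treats general Lipschitz losses (Alquier et al., 2019; Dedieu, 2019; Chinot et al., 2020). It permits misspecification and reaches the factor $\log(ep/s)$ known for least squares (Bellec et al., 2018). However, curvature of the risk is an assumption there, and the noise is measured by the Lipschitz constant. With curvature of order $\pi$, these bounds again scale as $\pi^{-1}$.

The third group studies classification directly. Cai and Zhang (2019) give minimax rates for sparse discriminant analysis with comparable class sizes. Bounds involving the minority sample size are known for other procedures, including balanced risk minimization (Aghbalou et al., 2023) and thresholding rules under a minimum-signal condition (Mojiri et al., 2021).

This paper makes three contributions. First, we derive the curvature of the QuanDA risk from the jitter itself. This removes the linear model, improves the rate by a factor $\sqrt\pi$, and replaces $\log p$ by $\log(ep/s)$. Second, for Gaussian classes we obtain an optimal classification guarantee whenever $n\pi\gtrsim s\log(ep/s)$. Third, we prove lower bounds for both results.

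Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the supplementary material.

## 2 Methodology

### 2.1 Background and motivation

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\{0,1\}$, with $\pi=P(Y=1)\in(0,1/2]$. Write $P_y$ and $E_y$ for probability and expectation given $Y=y$, and let $\eta(X)=P(Y=1\mid X)$. The jittered label is $Z=Y+U$, where $U$ is uniform on $(0,1)$ and independent of $(X,Y)$. Fix a level $\tau$ and put $\varepsilon=1-\tau$.

Given $X$, the density of $Z$ is $1-\eta(X)$ on $(0,1)$ and $\eta(X)$ on $(1,2)$. This has two consequences for the existing theorem.

First, the conditional quantile $Q_Z(\tau\mid X)$ lies in $[0,2]$. It cannot be a nonconstant affine function of Gaussian features, such as those in the simulations of Tang, Gu and Wang (2025).

Second, where $\eta(X)>\varepsilon$, the density at the quantile equals $\eta(X)$. Hence $\underline f\le\varepsilon$ whenever $\eta(X)$ takes values arbitrarily close to $\varepsilon$ from above. The recommended level is $\varepsilon=\pi$.

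### 2.2 Quantile-based discriminant analysis

Let $\rho_\tau(v)=v_+-(1-\tau)v$ be the check loss. The population target is
$$
(\alpha^*,\beta^*)=\arg\min_{\alpha,\beta}E\rho_\tau(Z-\alpha-X^\top\beta).
$$
It is unique under the conditions below, and it equals the true coefficient when the linear quantile model holds. The estimator uses a level $\tau'$, which may be an estimate of $\tau$:
$$
(\hat\alpha,\hat\beta)\in\arg\min_{\alpha,\beta}\ \frac1n\sum_{i=1}^n\rho_{\tau'}(Z_i-\alpha-X_i^\top\beta)+\lambda\|\beta\|_1. \tag{1}
$$

The balanced error of a classifier $\phi$ is $\frac12\{P_0(\phi=1)+P_1(\phi=0)\}$. We write $\mathcal E(\phi)$ for its excess over the smallest possible value. With $\bar X_0,\bar X_1$ the sample class means, we study the rule
$$
\hat\phi(x)=\mathbb I\big\{\hat\beta^\top\big(x-(\bar X_0+\bar X_1)/2\big)>0\big\}. \tag{2}
$$
Remark 2 explains why we change the original cut-off.

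## 3 Theoretical Studies

For an affine function $u(x)=a+x^\top\beta$, let $\|u\|^2=a^2+\|\beta\|_2^2$. We abbreviate $u(X)$ to $u$. Fix $K\ge2$, $1\le s\le p$ and $L\ge\log(ep/s)$. **The constants $c,C,A_0$ depend only on $K$.** The values of $c$ and $C$ may change between occurrences.

- **(A1)** For $y=0,1$ and every affine $u$, the sub-Gaussian norm of $u$ under $P_y$ is at most $K\|u\|$, and $E_y|u|\ge\|u\|/K$.
- **(A2)** At least one of the following holds:
  - (a) for $y=0,1$ and every unit vector $v$, $v^\top X$ has a density bounded by $K$ under $P_y$;
  - (b) $Q_Z(\tau\mid X)$ is affine in $X$.
- **(A3)** $\pi/K\le\varepsilon\le\min(K\pi,1/2)$.
- **(A4)** Outside some set of $s$ coordinates, $\beta^*$ has $\ell_1$ norm at most $s\sqrt{L/(n\pi)}$.

Condition (A1) describes sub-Gaussian classes with bounded means and well-conditioned covariances. Condition (A2a) places no restriction on the form of $\eta$. The alternative (A2b) retains the original model, at the single level $\tau$, and allows discrete features. Condition (A3) includes $\tau=1-\pi$. Condition (A4) includes exact sparsity.

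**Theorem 3.1.** *Assume (A1)–(A4). Let $t\ge1$, $A\ge A_0$ and $d=sL+t\log(e/\pi)$, and suppose $n\pi\ge CA^2d$. With probability at least $1-Ce^{-t}$, simultaneously for all $\tau',\lambda$ with*
$$
|\tau'-\tau|\le3\sqrt{\pi t/n},\qquad A_0\sqrt{\pi L/n}\le\lambda\le A\sqrt{\pi L/n}, \tag{3}
$$
*every solution of (1) satisfies*
$$
|\hat\alpha-\alpha^*|+\|\hat\beta-\beta^*\|_2\le CA\sqrt{\frac{sL+t\log(e/\pi)}{n\pi}}.
$$

If $p\ge n$, then $\log(e/\pi)\le\log(en/s)\le\log(ep/s)$, because $n\pi\ge s$. Taking $L=\log(ep/s)$ gives the following comparison.

| | Tang, Gu and Wang (2025), with $\underline f\asymp\pi$ | Theorem 3.1 |
|---|---|---|
| Linear quantile model | required | not required |
| Rate | $\pi^{-1}\sqrt{s\log p/n}$ | $\pi^{-1/2}\sqrt{s\log(ep/s)/n}$ |
| Consistent when | $n\pi^2\gg s\log p$ | $n\pi\gg s\log(ep/s)$ |
| Quantile level | fixed | fixed or estimated |

The choice $L=\log(ep)$ needs no knowledge of $s$. Bernstein's inequality shows that the sample proportion satisfies $|\hat\pi-\pi|\le3\sqrt{\pi t/n}$ with probability at least $1-2e^{-t}$. Thus (3) covers $\tau'=1-\hat\pi$ when $\tau=1-\pi$.

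We next consider Gaussian classes. Write $\|v\|_\Sigma^2=v^\top\Sigma v$.

- **(G)** $X\mid Y=y\sim N(\mu_y,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$. The vector $\beta^\circ=\Sigma^{-1}(\mu_1-\mu_0)$ is $s$-sparse, and $D=\|\beta^\circ\|_\Sigma\in(0,K]$.

**Theorem 3.2.** *Assume (G) and (A3), and let $L\ge\log(e\max(p,n)/s)$. Take $t,A,d$ as in Theorem 3.1, with $n\pi\ge CA^2d$. With probability at least $1-Ce^{-t}-Ce^{-sL}$, simultaneously over (3), every solution of (1) satisfies*
$$
\min_{b\ge0}\|b\hat\beta-\beta^\circ\|_\Sigma\le CA\sqrt{\frac{sL}{n\pi}},
\qquad
\mathcal E(\hat\phi)\le CA^2\frac{sL}{n\pi D}.
$$

Recovery of a direction by a misspecified convex fit goes back to Li and Duan (1989). High-dimensional versions use least squares (Plan and Vershynin, 2016) or assume restricted strong convexity (Genzel, 2017). Theorem 3.2 needs a separate argument because Theorem 3.1 controls only an absolute error, and $\|\beta^*\|_2$ depends on $\pi$. Our proof shows that a rescaling of $\hat\beta$ approximately solves a population lasso problem for $\beta^\circ$.

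**Theorem 3.3.** *Let $2\le s\le p/8$, $L=\log(ep/s)$ and $\pi\in(0,1/2]$. Consider the distributions satisfying (G) with $\mu_0=0$ and $\Sigma=I$.*

*(i) Fix $D\le K$ with $n\pi D^2\ge sL$. For every learned classifier $\tilde\phi$, one of these distributions with separation $D$ gives $\mathcal E(\tilde\phi)\ge c\,sL/(n\pi D)$ with probability at least $1/4$.*

*(ii) Let $\tau=1-\pi/2$ and $n\pi\ge sL\log(e/\pi)$. For every estimator $\tilde\beta$, one of these distributions gives $\|\tilde\beta-\beta^*\|_2\ge c\sqrt{sL/(n\pi)}$ with probability at least $1/4$.*

For $p\ge n$, the classification rate in Theorem 3.2 is therefore minimax, and the rate in Theorem 3.1 cannot be uniformly improved under its hypotheses.

**Remark 1.** Sub-Gaussian tails are not needed to remove the linear model. Replace the sub-Gaussian bound in (A1) by $E_yu^2\le K^2\|u\|^2$, let $\beta^*$ be $s$-sparse, and take $\tau'=\tau$. Put $M=1+E\max_j n^{-1}\sum_iX_{ij}^2$ and $\lambda=A\sqrt{M\log(ep)/n}$. With probability at least $1-C/A$, the error is at most $C\lambda\sqrt s/\pi$, provided this quantity is at most one.

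**Remark 2.** The original rule predicts class 1 when the fitted quantile exceeds one. Suppose (A1) and (A2a) hold, $\tau=1-\pi$, and the class means differ. Then
$$
P_0(\alpha^*+X^\top\beta^*>1)\ge1-C\pi^{1/3}.
$$
As $\pi\to0$, the population version of that rule misclassifies almost the whole majority class. The midpoint threshold in (2) avoids this under (G).

Both remarks are proved in Section S1.

## 4 Conclusion and Limitations

The accuracy of QuanDA is governed by the expected number of minority observations, even when its linear quantile model is false. For Gaussian classes, its direction yields a rate-optimal classifier.

Condition (A1) asks more of the design than the restricted moment conditions of Tang, Gu and Wang (2025), and (A3) restricts the level. The two sets of hypotheses are therefore not nested. Remark 1 relaxes the tails at the price of the earlier rate. We do not know whether the factor $\log(e/\pi)$ in the confidence term is necessary. Theorem 3.3(ii) concerns one admissible level and has an extra logarithm in its sample-size condition. Finally, the constants are not optimized, and we do not analyze cross-validation or the elastic net.

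# SUPPLEMENTARY MATERIAL

## S1 Proof of Theorem 3.1

Put $V=Z-1$ and $g(x)=\alpha^*-1+x^\top\beta^*$. Then $g$ minimizes
$$
R(f)=\varepsilon Ef+E(V-f)_+
$$
over affine $f$. This function is convex, coercive and differentiable. For now $g$ may be any minimizer. Under (A2b), we take it to be the conditional quantile of $V$.

Given $(X,Y)$, $V$ is uniform on $I_Y=(Y-1,Y)$. Hence $q:=P(V>g\mid X,Y)=\operatorname{clip}(Y-g)$, where $\operatorname{clip}$ is projection onto $[0,1]$. Stationarity gives
$$
E[(q-\varepsilon)u]=0\quad\text{for all affine }u. \tag{4}
$$

The main step is to bound the loss from below using only about $n\pi$ nonlinear terms. Toss an independent coin with success probability $\pi$. Set $\xi=1$ if $Y=1$, or $V>g$, or the coin succeeds, and set $\xi=0$ otherwise. By (4), $E\xi\le2\pi+\varepsilon\le C\pi$. Define
$$
\ell_u=\varepsilon u+\xi\{(V-g-u)_+-(V-g)_+\},\qquad F(u)=E\ell_u .
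$$
When $\xi=0$, the term in braces is nonnegative. Therefore
$$
\rho_\tau(V-g-u)-\rho_\tau(V-g)\ge\ell_u. \tag{5}
$$
By (4), $F(u)=E[\xi H_u]$, where
$$
H_u=(V-g-u)_+-(V-g)_++u\,\mathbb I(V>g)\ge0 .
$$
Moreover, $H_u\ge|u|/2$ when $V$ lies in the segment $[g,g+u/2]$, with endpoints taken in either order. Keeping only the minority observations, or only the majority observations whose coin succeeds, gives
$$
F(u)\ge\frac\pi4E_y\Big[|u|\cdot\operatorname{length}\big(I_y\cap[g,g+u/2]\big)\Big],\qquad y=0,1. \tag{6}
$$

**Lemma S1.1.** *Under (A1) and (A3), $\|g\|\le C$ and $\|g\pm1\|\ge c$. If $g\ne0$, then $\max_yP_y(g\in I_y)\ge c$.*

*Proof.* We have $\varepsilon E|V-g|\le E\rho_\tau(V-g)\le E\rho_\tau(V)\le(\pi+\varepsilon)/2$. So $E|g|\le C$, and (A1) gives $\|g\|\le C$.

For constants $a\in[0,1]$, $R(a)=\varepsilon a+\pi(1-a)^2/2$. Hence
$$
\varepsilon Eg\le R(g)\le R(1-1/K)\le\varepsilon\{1-1/(2K)\}.
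$$
Also $\pi/2=R(0)\ge R(g)\ge EV-(1-\varepsilon)Eg$, and $EV=\pi-1/2$. Thus $Eg\ge-(1-\pi)/\{2(1-\varepsilon)\}$. This bound is at least $-2/3$ if $\varepsilon\le1/4$, and at least $-1+1/(4K)$ otherwise. So $|Eg|\le1-c$, which implies $\|g\pm1\|\ge c$.

If $g\notin I_Y$, then either $q=0$ and $g\ge0$, or $q=1$ and $g\le0$. In both cases $(\varepsilon-q)g\ge\varepsilon|g|$. If $g\in I_Y$, then $(\varepsilon-q)g$ is at least $-\varepsilon|g|$ for $Y=0$ and at least $-|g|$ for $Y=1$. Taking $u=g$ in (4) yields
$$
\varepsilon E|g|\le2\varepsilon E_0[|g|\,\mathbb I(g\in I_0)]+2\pi E_1[|g|\,\mathbb I(g\in I_1)].
$$
The left side is at least $c\pi\|g\|$. By Cauchy–Schwarz, the right side is at most $C\pi\|g\|\max_yP_y(g\in I_y)^{1/2}$. ∎

**Lemma S1.2.** *Under (A1)–(A3), $F(u)\ge c\pi\|u\|^2$ whenever $\|u\|\le1$. In particular, by (5), $g$ is unique.*

*Proof.* Let $u\neq0$, and first assume (A2a). For every nonzero affine $f$ and $0<\delta\le1/4$,
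$$
P_y(|f|\le\delta\|f\|)\le C\sqrt\delta. \tag{7}
$$
Indeed, if the slope $\beta$ of $f$ has $\|\beta\|_2\ge\sqrt\delta\|f\|$, the density bound applies. Otherwise the event forces $|X^\top\beta|\ge\|f\|/2$, and Markov's inequality applies.

Let $C_1\ge1$ be a constant large enough for Cases 2 and 3 below.

*Case 1: $\|u\|\le C_1\|g\|$.* Choose $y$ as in Lemma S1.1. Apply (7) to $g$, $g\pm1$ and $u$, recalling that $\|g\pm1\|\ge c\|g\|$. For a small constant $\delta$, with $P_y$-probability at least $c$, we have both
$$
\operatorname{dist}(g,\mathbb R\setminus I_y)\ge\delta\|g\|\quad\text{and}\quad|u|\ge\delta\|u\|.
$$
On this event the length in (6) is at least $\delta\|u\|/(2C_1)$. The claim follows.

*Case 2: $\|u\|>C_1\|g\|$ and $E_1u_++E_0u_-\ge\|u\|/(4K)$.* Suppose $E_1u_+\ge\|u\|/(8K)$. The Paley–Zygmund inequality gives $P_1(u\ge c_1\|u\|)\ge c_1$ for some $c_1\in(0,1)$ depending only on $K$. For large $C_1$, Markov's inequality gives $P_1(|g|>c_1\|u\|/4)\le c_1/2$. So, with $P_1$-probability at least $c_1/2$, we have $u\ge c_1\|u\|$ and the length in (6) is at least $c_1\|u\|/4$. If instead $E_0u_-\ge\|u\|/(8K)$, use $y=0$ and reverse the signs.

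*Case 3: $\|u\|>C_1\|g\|$ and $E_1u_++E_0u_-<\|u\|/(4K)$.* By (A1), $E_0u\ge\|u\|/(2K)$ and $E_1u\le-\|u\|/(2K)$. For large $C_1$, the function $f=g+u$ has $E_0f\ge\|u\|/(4K)$ and $E_1f\le0$. Since $R(g)\le\pi/2$ and $E[\xi(V-f)_+]\ge\pi E_1(V-f)=\pi/2-\pi E_1f$,
$$
F(u)=\varepsilon Ef+E[\xi(V-f)_+]-R(g)\ge\varepsilon(1-\pi)E_0f-(1-\varepsilon)\pi E_1f\ge c\pi\|u\|.
$$

Now assume (A2b). Condition on $X$ and let $0<v\le1/4$. If $\eta\ge\varepsilon$, then $g=1-\varepsilon/\eta$. Otherwise $g\in[-\varepsilon,0)$. In either case the density of $V$ above $g$ is nonincreasing, has mass $\varepsilon$, and is supported on an interval of length at most two. Thus $P(g<V\le g+v\mid X)\ge\varepsilon v/2$.

On $(g-v,g)$, the density of $V$ jointly with $\xi=1$ is $\eta\ge\varepsilon$ at positive points. At negative points it is at least $\pi(1-\eta)$. Negative points occur only if $\eta\le3/4$, since otherwise $g\ge1/3$. Therefore $F(u)\ge c\pi E[|u|\min(|u|,1)]$, and Paley–Zygmund completes the proof. ∎

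For a compact symmetric set $T$ in the Euclidean ball of radius $r$, write $\|v\|_T=\sup_{\theta\in T}\langle v,\theta\rangle$. Let $w(T)=E\|G\|_T$, where $G$ is standard Gaussian. We use two standard results.

- *Talagrand's comparison inequality* (Vershynin, 2018, Section 8.6). If $W$ is centered with sub-Gaussian norm at most $C$, then for $z\ge1$, $\|W\|_T\le C\{w(T)+r\sqrt z\}$ with probability at least $1-e^{-z}$.
- *Concentration of Rademacher sums* (Ledoux and Talagrand, 1991, Theorem 4.7). For fixed vectors $v_i$, independent signs $\sigma_i$ and $t\ge1$, the $L^t$ norm of $\|\sum\sigma_iv_i\|_T$ is at most $C\{E\|\sum\sigma_iv_i\|_T+\sqrt t\,\sup_{\theta\in T}(\sum\langle v_i,\theta\rangle^2)^{1/2}\}$.

We identify an affine function with its coefficient vector, and write $P_n$ for the sample average.

**Lemma S1.3.** *Assume (A1) and (A3). For such a set $T\subset\mathbb R^{p+1}$ and $1\le t\le n\pi$, with probability at least $1-2e^{-t}$,*
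$$
\sup_{u\in T}|P_n\ell_u-F(u)|\le C\sqrt{\pi/n}\,\big\{w(T)+r\sqrt{t\log(e/\pi)}\big\}.
$$

*Proof.* Write $w=w(T)$ and $\tilde X_i=(1,X_i)$. By comparison, with probability at least $1-e^{-t}$,
$$
\sup_{u\in T}|P_nu-Eu|\le C(w+r\sqrt t)/\sqrt n. \tag{8}
$$
This handles the term $\varepsilon u$.

The other term is $\xi$ times a 1-Lipschitz function of $u$ that vanishes at zero. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the $L^t$ norm of its largest deviation is at most $4/n$ times that of $\|\sum_i\sigma_i\xi_i\tilde X_i\|_T$.

The set $\{i:\xi_i=1\}$ depends on the features, so we control all index sets at once. For a fixed $I$ of size $k\ge1$, put
$$
\Gamma_I=E_\sigma\Big\|\sum_{i\in I}\sigma_i\tilde X_i\Big\|_T,\qquad
\Psi_I=\sup_{\theta\in T}\Big(\sum_{i\in I}\langle\tilde X_i,\theta\rangle^2\Big)^{1/2}.
$$
Centering the rows changes each quantity by at most $Cr\sqrt k$. The centered rows, stacked together, form a vector with sub-Gaussian norm at most $C$. Both quantities are suprema of linear forms in the stacked vector:

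- For $\Gamma_I$, the index set consists of the arrays $(E_\sigma[\sigma_i\theta(\sigma)])_{i\in I}$, where $\theta(\cdot)$ takes values in $T$. Its radius is at most $r$ by Bessel's inequality. Its Gaussian width is $E\|\sum_{i\in I}\sigma_iG_i\|_T=\sqrt k\,w$.
- For $\Psi_I$, the index set is $\{a\otimes\theta:\|a\|_2\le1,\ \theta\in T\}$. Its radius is at most $r$. Its width is at most $w+r\sqrt k$ by Chevet's inequality.

Apply comparison with $z=z_0+1+k+\log\binom nk$, and take a union bound over $I$. We obtain a variable $\Xi\ge0$ with $P(\Xi>z_0)\le e^{-z_0}$ such that, for every $I$,
$$
\Gamma_I+\sqrt t\,\Psi_I\le C\Big[(\sqrt k+\sqrt t)\,w+r\sqrt t\,\big\{\sqrt{k\log(en/k)}+\sqrt\Xi\big\}\Big].
$$

Now take $I=\{i:\xi_i=1\}$. Its size $k$ is binomial with mean at most $C\pi n$, so $\|k\|_{L^t}\le Cn\pi$. Also $\|\Xi\|_{L^t}\le Ct\le Cn\pi$, and $k\log(en/k)\le k\log(1/\pi)+n\pi$. Apply Rademacher concentration conditionally on the data. It bounds the $L^t$ norm of $\|\sum_i\sigma_i\xi_i\tilde X_i\|_T$ by
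$$
C\sqrt{n\pi}\,\big\{w+r\sqrt{t\log(e/\pi)}\big\}.
$$
Markov's inequality for the $t$-th moment finishes the proof. ∎

*Proof of Theorem 3.1.* We localize in two norms, following Lecué and Mendelson (2018). Let $r=C_*A\sqrt{d/(n\pi)}$ for a large constant $C_*$. The sample-size condition ensures $r\le1$. Write $\Delta$ for the slope of $u$, and set
$$
T=\{u:\|u\|\le r,\ \|\Delta\|_1\le8r\sqrt{d/L}\}.
$$
Let $G_{[s]}$ consist of the $s$ coordinates of a standard Gaussian vector in $\mathbb R^p$ that are largest in magnitude. Then $E\|G_{[s]}\|_2\le C\sqrt{sL}$, and every other coordinate has magnitude at most $\|G_{[s]}\|_2/\sqrt s$. It follows that $w(T)\le Cr\sqrt d$.

Work on the event of Lemma S1.3, which includes (8). There $\sup_T|P_nu|\le Cr$. Since $\rho_{\tau'}(v)-\rho_\tau(v)=(\tau'-\tau)v$, replacing $\tau$ by $\tau'$ changes the loss increment on $T$ by at most $Cr\sqrt{\pi t/n}$. By (A4), for $u\in T$,
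$$
\|\beta^*+\Delta\|_1-\|\beta^*\|_1\ge\|\Delta\|_1-4r\sqrt s\ge\|\Delta\|_1-4r\sqrt{d/L}.
$$
By (5), the increment of the objective (1) from $g$ to $g+u$ is therefore at least
$$
F(u)-C_2r\sqrt{\pi d/n}+\lambda\big(\|\Delta\|_1-4r\sqrt{d/L}\big), \tag{9}
$$
where $C_2$ does not depend on $A$ or $C_*$.

If $\|\Delta\|_1=8r\sqrt{d/L}$, then $F\ge0$ shows that (9) is at least $(4A_0-C_2)r\sqrt{\pi d/n}$. If $\|u\|=r$, Lemma S1.2 shows that it is at least $c\pi r^2-(C_2+4A)r\sqrt{\pi d/n}$. Both bounds are positive for large $A_0$ and $C_*$. The increment is convex, vanishes at zero, and is positive on the boundary of $T$. Hence every minimizer lies in $T$. ∎

*Proof of Remark 1.* Lemmas S1.1 and S1.2 use only first and second moments. Take $T=\{\|u\|\le r,\ \|\Delta\|_1\le8r\sqrt s\}$. Symmetrization, contraction and the maximal inequality for Rademacher sums give
$$
E\sup_T|P_n\ell_u-F(u)|\le Cr\sqrt{sM\log(ep)/n}.
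$$
So the supremum is at most $\lambda r\sqrt s$ with probability at least $1-C/A$. The preceding boundary argument applies with $r=C\lambda\sqrt s/\pi$. ∎

*Proof of Remark 2.* If $g=0$, then $q=Y$ and (4) forces equal class means. So $g\ne0$. Taking $u=1$ in (4) gives
$$
(1-\pi)E_0\min(g_-,1)=\pi E_1\min(g_+,1)\le C\pi\|g\|.
$$
By (7), Markov's inequality and $\|g\|\le C$, we get $P_0(g\le0)\le C\sqrt\delta+C\pi/\delta$. Take $\delta=\pi^{2/3}/4$. ∎

## S2 Proof of Theorem 3.2

Translating the features changes neither the slopes nor the decisions of (2). We may therefore assume $\mu_0=0$. Write $\mu=\mu_1$ and $X=Y\mu+N$, where $N\sim N(0,\Sigma)$ is independent of $(Y,U)$. Conditions (A1) and (A2a) then hold with a constant depending only on $K$.

**Lemma S2.1.** *Let $h=P(g\in I_Y)$ and $\kappa=\pi(E_1q-\varepsilon)$. Under (G) and (A3), $h\beta^*=\kappa\beta^\circ$, $h\ge c\pi$ and $\kappa\ge c\pi$. In particular, (A4) holds.*

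*Proof.* Gaussian integration by parts gives $E[qN]=-h\Sigma\beta^*$. So (4) gives $\kappa\mu=h\Sigma\beta^*$. This excludes $g=0$, for which $\kappa=\pi(1-\varepsilon)>0$. Lemma S1.1 now gives $h\ge c\pi$.

Write $g=a+X^\top\beta^*$. Then
$$
\kappa=\pi(1-\pi)(E_1q-E_0q),\qquad E_yq=E\operatorname{clip}\{y(1-\mu^\top\beta^*)-a-N^\top\beta^*\}.
$$
If $\kappa<0$, then $\mu^\top\beta^*=\kappa D^2/h<0$. This would give $E_1q\ge E_0q$, a contradiction. Hence, with $b=\|\beta^*\|_\Sigma$, we have $\kappa=hb/D\ge c\pi b$. It remains to treat $b$ below a small constant.

Let $j(v)=\varepsilon v+\pi E(U-v)_+$ and $a_0=(1-\varepsilon/\pi)_+$. Since $E_y|g-a|\le Cb$,
$$
j(a)-C\pi b\le R(g)\le R(a_0)=j(a_0).
$$
For $v\ge a_0$, $j'(v)\ge\pi\min(v-a_0,1-a_0)$. Also $1-a_0\ge\max(2\varepsilon,1/K)$. For small $b$ it follows that $a\le a_0+C\sqrt b$. Therefore
$$
E_1q-\varepsilon\ge1-a_0-\varepsilon-C\sqrt b\ge1/(2K)-C\sqrt b\ge c.\qquad∎
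$$

A basic quantile regression solution interpolates a subset of the observations (Koenker and Bassett, 1978). We use that subset as a sample compression, in the sense of Littlestone and Warmuth (1986).

Let $S$ be a set of $k\ge0$ features and $I$ a set of $k+1$ observations. Call $(S,I)$ *admissible* if there is a unique affine $f$, with slope $\beta$ supported on $S$, such that $f(X_i)=V_i$ for $i\in I$. For such a pair, put $J=\{i\notin I:V_i>f(X_i)\}$. Almost surely no residual outside $I$ is zero. Let $S^\circ$ be the support of $\beta^\circ$.

**Lemma S2.2.** *Let $\Lambda_k=C_3(k+s)L$ for a large constant $C_3$. With probability at least $1-Ce^{-sL}$, the following hold for every admissible pair and every $v$ supported on $S\cup S^\circ$ with $\|v\|_\Sigma=1$:*

1. *$\sum_{i\in I}(v^\top N_i)^2\le\Lambda_k$ and $|\sum_{i=1}^nv^\top N_i|\le\sqrt{n\Lambda_k}$;*
2. *$|\sum_{i\in J}v^\top N_i|\le\sqrt{|J|\Lambda_k}$ if $v^\top\Sigma\beta=0$;*
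3. *$\sum_{i\in J}\beta^\top N_i\le\|\beta\|_\Sigma\sqrt{|J|\Lambda_k}$;*
4. *$\sum_{i\in J}Y_i\ge(n-k-1)\pi E_1\operatorname{clip}(1-f)-\sqrt{n\pi\Lambda_k}$.*

*Proof.* There are at most $\binom pk\binom n{k+1}\le e^{3(k+s)L}$ pairs of size $k$. So it suffices to bound the failure probability for a fixed pair by $Ce^{-c\Lambda_k}$.

Item 1 follows from the usual norm bounds for Gaussian matrices and vectors whose dimensions are at most $k+s$. For the other items, condition on the observations in $I$. This fixes $f$ and leaves the other observations independent with their original law.

For item 2, condition also on $(Y_i,U_i,\beta^\top N_i)_{i\notin I}$. This fixes $J$ and does not change the joint law of the variables $v^\top N_i$ with $v^\top\Sigma\beta=0$. The supremum over $v$ is then $\sqrt{|J|}$ times the norm of a standard Gaussian vector of dimension at most $k+s$.

For item 3, write the residual as $B_i-\beta^\top N_i$, where $B_i=V_i-f(Y_i\mu)$. Let $J_m$ index the $m$ largest $B_i$ outside $I$. The set $J$ indexes the $|J|$ largest residuals outside $I$, so
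$$
\sum_{i\in J}\beta^\top N_i\le\sum_{i\in J_{|J|}}\beta^\top N_i+\sum_{i\in J}B_i-\sum_{i\in J_{|J|}}B_i\le\sum_{i\in J_{|J|}}\beta^\top N_i .
$$
Each $J_m$ is independent of $(N_i)_{i\notin I}$. Apply a Gaussian tail bound and a union bound over $m\le n$, using $\log n\le sL$.

Item 4 is the binomial lower-tail bound. ∎

*Proof of Theorem 3.2.* Work on the events of Theorem 3.1 and Lemma S2.2, and on $|\hat\pi-\pi|\le3\sqrt{\pi t/n}$. Put $\varepsilon'=1-\tau'\le C\pi$.

*Step 1: optimality conditions.* The solution set of (1) is a compact polytope. Consider one of its vertices, with slope $\hat\beta$ and support $S$ of size $k$. The zero-residual equations have rank $k+1$ in $(\alpha,\beta_S)$. Otherwise the objective would be affine, hence constant, on a segment through the vertex. So $f=\hat\alpha-1+x^\top\hat\beta$ comes from an admissible pair $(S,I)$.

The optimality conditions provide $\zeta\in\partial\|\hat\beta\|_1$ and weights $\gamma_i\in[0,1]$. These weights equal one on $J$, vanish outside $I\cup J$, and sum to $n\varepsilon'$. They satisfy
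$$
\lambda\zeta=\hat\kappa\mu+e,\qquad
\hat\kappa=\frac1n\sum_i(\gamma_i-\varepsilon')Y_i,\qquad
e=\frac1n\sum_i(\gamma_i-\varepsilon')N_i .
$$
In particular, $|J|\le n\varepsilon'$ and $\sum_{i\in I}\gamma_i^2\le n\varepsilon'$.

Put $\nu=3\sqrt{\varepsilon'\Lambda_k/n}$. Items 1 and 2 give $|v^\top e|\le\nu\|v\|_\Sigma$ for $v$ supported on $S\cup S^\circ$ with $v^\top\Sigma\hat\beta=0$. Items 1 and 3 give $\hat\beta^\top e\le\nu\|\hat\beta\|_\Sigma$.

Define $\hat h=(-\hat\beta^\top e)_+/\|\hat\beta\|_\Sigma^2$, with $\hat h=0$ if $\hat\beta=0$. Let $e'=e+\hat h\Sigma\hat\beta$. Then $0\le\hat\beta^\top e'\le\nu\|\hat\beta\|_\Sigma$. Decomposing $v$ along $\hat\beta$ and its $\Sigma$-orthogonal complement shows that $|v^\top e'|\le2\nu\|v\|_\Sigma$ for all $v$ supported on $S\cup S^\circ$. With $\omega=\hat\kappa\beta^\circ-\hat h\hat\beta$, the optimality condition becomes
$$
\lambda\zeta=\Sigma\omega+e'. \tag{10}
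$$

*Step 2: sparsity and error.* For $j\notin S^\circ$, $\zeta_j\omega_j=-\hat h|\hat\beta_j|\le0$. Hence $\zeta^\top\omega\le\sqrt{Ks}\,\|\omega\|_\Sigma$. Multiplying (10) by $\omega$ gives
$$
\|\omega\|_\Sigma\le\lambda\sqrt{Ks}+2\nu .
$$
Multiplying (10) by the restriction of $\zeta$ to $S$ gives $\lambda k\le\sqrt{Kk}\,(\|\omega\|_\Sigma+2\nu)$. Since $\nu\le C\lambda\sqrt{k+s}/A_0$, we obtain
$$
\sqrt k\le K\sqrt s+C\sqrt{k+s}/A_0 .
$$
For large $A_0$, this yields $k\le Cs$ and then $\|\omega\|_\Sigma\le C\lambda\sqrt s$.

By Theorem 3.1, $|E_1\operatorname{clip}(1-f)-E_1q|\le CA\sqrt{d/(n\pi)}$. Item 4, the bounds on $\hat\pi$ and $\tau'$, and Lemma S2.1 now give
$$
\hat\kappa\ge\frac1n\sum_{i\in J}Y_i-\varepsilon'\hat\pi\ge\kappa-CA\pi\sqrt{d/(n\pi)}\ge c\pi .
$$
Dividing $\omega$ by $\hat\kappa$ proves that, at every vertex,
$$
\|\beta^\circ-(\hat h/\hat\kappa)\hat\beta\|_\Sigma\le r:=CA\sqrt{sL/(n\pi)}.
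$$

*Step 3: all solutions.* If $r\ge D/2$, both conclusions are immediate. For the first, take $b=0$. For the second, every classifier has $\mathcal E\le\mathrm{TV}(P_0,P_1)\le D\le4r^2/D$.

Suppose $r<D/2$. Then every vertex slope is nonzero and makes a $\Sigma$-angle of at most $\arcsin(r/D)$ with $\beta^\circ$. Such vectors form a convex cone, so the same holds for every solution. This proves the first conclusion. Furthermore, $v=\hat\beta/\|\hat\beta\|_\Sigma$ is a nonnegative combination of $\Sigma$-normalized vertex slopes. Taking inner products with $\beta^\circ$ shows that the total weight is at most two.

*Step 4: classification error.* Given the labels, $m=(\bar X_0+\bar X_1-\mu)/2$ is centered Gaussian with covariance at most $C\Sigma/(n\pi)$. Take a union bound over supports of size at most $Cs$, and use Step 3. With probability at least $1-e^{-sL}$, we get $|v^\top m|\le Cr$ for every solution.

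Put $D'=v^\top\mu$, so that $D-r^2/D\le D'\le D$. The balanced error of (2) is
$$
\tfrac12\{\Phi(-D'/2-v^\top m)+\Phi(-D'/2+v^\top m)\}\le\Phi(-D/2)+Cr^2/D+Cr^2 .
$$
The optimal balanced error is $\Phi(-D/2)$, and $D\le K$. This proves the second conclusion. ∎

## S3 Proof of Theorem 3.3

The sparse Varshamov–Gilbert bound provides unit vectors $\omega_1,\dots,\omega_M$ that are $(s-1)$-sparse and orthogonal to the first coordinate vector $e_1$. Their pairwise distances are at least $1/2$, with $M\ge3$ and $\log M\ge csL$.

For minority means $\mu$ and $\mu'$, the Kullback–Leibler divergence between the sample laws is $n\pi\|\mu-\mu'\|_2^2/2$. If all pairwise divergences among $M$ hypotheses are at most $(\log M)/16$, Fano's inequality shows that every test errs with probability at least $1/4$ under some hypothesis.

*Proof of (i).* Take minority means $Dv_j$, where
$$
v_j=\sqrt{1-\delta^2}\,e_1+\delta\omega_j,\qquad\delta=c_0\sqrt{sL/(n\pi D^2)}.
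$$
For small $c_0$, we have $\delta\le1/2$ and the divergence condition holds.

Fix $j\ne k$ and put $r=\|v_j-v_k\|_2\in[\delta/2,1]$. In suitable orthonormal coordinates, $v_j^\top x=\gamma x_1+rx_2/2$ and $v_k^\top x=\gamma x_1-rx_2/2$, with $\gamma\in[1/2,1]$. The set
$$
\{|\gamma x_1-D/2|\le r/4,\ x_2\ge1\}
$$
has $P_0$-probability at least $cr$. On it, the likelihood ratio $dP_1/dP_0$ is at least $1+cDr$ under hypothesis $j$ and at most $1-cDr$ under hypothesis $k$.

The excess balanced error is $\frac12\int|dP_1-dP_0|$ over the set where a classifier disagrees with the optimal rule. On the set above, every classifier disagrees with one of the two optimal rules at each point. So its excess errors under $j$ and $k$ sum to at least $cD\delta^2$. A classifier with excess error below half this amount therefore identifies the hypothesis. Fano's inequality proves (i).

*Proof of (ii).* Take minority means $\delta\omega_j$, with $\delta=c_0\sqrt{sL/(n\pi)}\le c_0/\sqrt{\log(e/\pi)}$. The divergence condition holds for small $c_0$. By Lemma S2.1, the targets are $\beta^*=b\omega_j$ with $b=\kappa\delta/h$. By rotational invariance, $b$ does not depend on $j$.

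We claim that $b\ge c\delta$, and may assume $b\le\delta$. Since $\pi E_1q\le\varepsilon=\pi/2$, the intercept $a$ of $g$ satisfies $\operatorname{clip}(1-a)\le1/2+Cb$. Hence $a\ge1/4$ for small $c_0$. Consequently,
$$
h\le\pi+P_0(g<0)\le\pi+e^{-1/(32\delta^2)}\le2\pi .
$$
Since $\kappa\ge c\pi$, the claim follows. The targets are thus separated by at least $c\delta$, and Fano's inequality proves (ii). ∎
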